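\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bmm}{\boldsymbol{m}}

\title{An Elementary Proof of the Diffusion Limit\\
on the Coexistence Line in a Stochastic Evolutionary Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two specialists and a generalist competing in a random environment can
coexist for a long time near a line of equilibria. Popovic and Peuckert
obtained a one-dimensional diffusion limit for a Moran model of this kind
from Katzenberger's theorem on processes with a large drift. We give a short
direct proof, using Taylor's formula for one conserved quantity and two
Lyapunov functions. For any non-degenerate two-state environment, and initial
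states converging to a point of the line, we show that the population stays
near the line until the first extinction. The stopped path and the extinction
time converge jointly. The confinement assertion in the original statement
needs two corrections, which we justify. The initial state must lie slightly
inside the confining neighbourhood, and in an asymmetric environment the
process must be stopped at the first extinction, which can precede loss or
fixation of the generalist.
\end{abstract}

\tableofcontents

\section{Introduction}

In an evolutionary game the reproductive success of a species depends on the
composition of the population. For infinite populations this leads to
differential equations \citep{HS98}, which also describe large finite
populations over bounded time intervals \citep{Kurtz78}. When these equations
have a whole curve of equilibria, they do not determine which species
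survives. Selection brings the population to the curve, and demographic noise
then moves it along the curve until a species is lost.

The usual tool for describing this motion is the theorem of \citet{Katz91} on
semimartingales forced onto a manifold. It is applied in \citet{DP09} and
\citet{EM26}, and explained in \citet{PR15}. Its proof constructs Lyapunov
functions from the linearized drift, establishes the regularity of the
projection along the flow, and passes to the limit in stochastic integrals.

\citet{PP18} use this theorem for a Moran model with two specialists and a
generalist. Their main result, Proposition~2 of their paper, says that the
population remains near a line until the first extinction and converges to a
diffusion on that line. They also outline a Lyapunov argument for the
confinement. The ends of the line need particular care. In the symmetric
environment, at the end where the generalist fixes, the attracting eigenvalue
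vanishes and the projection is not differentiable.

A more direct method applies when a conserved quantity of the flow is known.
One evaluates the generator on functions of that quantity, so that the large
drift cancels, and identifies the limit by a martingale problem. This idea
goes back at least to the two time scale theory of \citet{EN80}, and is used
by \citet{Coron13}, \citet{BFP22} and \citet{PW22}. \citet{AP26} give a general
version, which takes tightness as a hypothesis and yields convergence in
measure for the unprojected process. It does not supply a uniform bound on the
distance to the line, or control of extinction times. Convergence of
absorption times is a separate question even for Wright--Fisher models
\citep{Ethier79}.

Here we prove the result of Popovic and Peuckert by the direct method, with
the two corrections explained in Section~\ref{sec:long}. The conserved
quantity is theirs. What shortens the proof is to write it as
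\[
Z=\frac{m}{\sqrt{m^2+4ch}},
\]
where $c,h$ are the proportions of the specialists and $m$ is that of the
generalist. This function is smooth near the entire closed line of equilibria,
including the degenerate end, and it equals $0$ or $1$ exactly when a species
is missing. Taylor's formula then gives the diffusion limit on the closed
interval in one step. The remaining estimates use two standard kinds of
Lyapunov function: a hyperbolic cosine for confinement and a square root for
extinction. No theorem on large drifts or averaging is needed.

\section{The Evolutionary Game and Its Limits}

\subsection{Moran model in a random environment}

A population of size $N$ consists of specialists $C,H$ and a generalist $M$.
Their proportions $x=(x_1,x_2,x_3)=(c,h,m)$ lie in the simplex $S$ with
vertices $e_1,e_2,e_3$. At each replacement the environment favours $C$ with
probability $q\in(0,1)$, and $H$ otherwise. Put
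\[
d=c-h,\qquad d_*=2q-1,\qquad r=d-d_*,\qquad S_0=S\setminus\{e_1,e_2\}.
\]
The vertices are absorbing. On $S_0$ the newborn has type $i$ with probability
$\lambda_i=f_ix_i$, where
\begin{equation}\label{eq:f}
f_1=\frac{2q}{1+d}=1-\frac{r}{1+d},\qquad
f_2=\frac{2(1-q)}{1-d}=1+\frac{r}{1-d},\qquad
f_3=\frac{f_1+f_2}{2}.
\end{equation}
It replaces a uniformly chosen individual. These are the jump rates tabulated
in \citet[Section~2.1]{PP18}, since $1+d=2c+m$ and $1-d=2h+m$. With time
accelerated by $N^2$, the proportions form a finite Markov chain $x^N_t$ with
generator
\[
L_NF(x)=N^2\sum_{i\ne j}\lambda_ix_j
\Big[F\Big(x+\frac{e_i-e_j}{N}\Big)-F(x)\Big].
\]
Initial states are deterministic. We write $y^N=(d^N,m^N)$ and $r^N=d^N-d_*$,
and denote the time of first extinction by
\[
\tau_N=\inf\{t:c^N_th^N_tm^N_t=0\}.
\]
An extinct species never returns.

\subsection{Short time dynamics and a conserved quantity}\label{sec:short}

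The drift of $x^N$ is $Nb$, where $b=\lambda-x$. By \eqref{eq:f},
\begin{equation}\label{eq:drift}
b\cdot\nabla r=-\frac{\kappa\,r}{1-d^2},\qquad
\kappa:=1-m-d^2=4ch+cm+hm.
\end{equation}
The drift vanishes on the coexistence line $\Gamma=\{x\in S:r=0\}$. In the
$(d,m)$ plane, $|r|$ is the distance to the line $d=d_*$. Along $\Gamma$ the
coordinate $m$ ranges over $[0,\bar m]$, where $\bar m=1-|d_*|$.

The first phase is described by the classical estimate of \citet{Kurtz78}. We
include its proof for completeness, although the main result does not use it.

\begin{prop}\label{prop:ode}
Let $0<\epsilon<1$ and $T>0$. Let $\bar x$ solve $\bar x'=b(\bar x)$ from a
point of $S$ with $1-d^2>\epsilon$, and put
$\zeta_N=\inf\{t:1-(d^N_{t/N})^2\le\epsilon\}$. There is a constant
$K=K(q,\epsilon,T)$ such that
\[
E\sup_{t\le T\wedge\zeta_N}|x^N_{t/N}-\bar x_t|^2
\le K\big(|x^N_0-\bar x_0|^2+N^{-1}\big).
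\]
\end{prop}

In the interior of $S$, the ratio $R=4ch/m^2$ is conserved by the flow,
because
\[
b\cdot\nabla\log R=f_1+f_2-2f_3=0.
\]
The constant of motion called $C$ in \citet{PP18} is $1-R$. We work with
\[
Z=(1+R)^{-1/2}=\frac m\rho,\qquad \rho=\sqrt{m^2+4ch}.
\]
On $S_0$ we have $0<\rho\le1$. Hence $Z$ is smooth on a neighbourhood of $S_0$
in $\mathbb R^3$, and on $S_0$
\begin{equation}\label{eq:Z}
b\cdot\nabla Z=0,\qquad 0\le Z\le1,\qquad
Z=0\iff m=0,\qquad Z=1\iff ch=0.
\end{equation}
Put $a=4q(1-q)$. Along $\Gamma$, with primes denoting derivatives in $m$,
\begin{equation}\label{eq:R}
\kappa=a-m,\qquad R=\frac{a-2m+m^2}{m^2},\qquad
R'=-\frac{2\kappa}{m^3},\qquad R''=\frac{6\kappa+2m}{m^4}.
\end{equation}
Since $\kappa>0$ for $m<\bar m$, the function $Z$ maps $\Gamma$
homeomorphically onto $[0,1]$. Its inverse $\gamma:[0,1]\to\Gamma$ is smooth
on $(0,1)$. The map $\Phi=\gamma\circ Z$ is the projection of \citet{PP18},
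and we write $m^*$ for its $m$-coordinate.

\subsection{Long time dynamics on the coexistence line}\label{sec:long}

Write $\partial_{ij}=\partial_i-\partial_j$. On $\Gamma$ we have $\lambda=x$,
so the second order part of the generator there is
\[
G=\sum_{i<j}x_ix_j\,\partial_{ij}^2 .
\]
The candidate generator for the limit of $Z(x^N)$ is therefore
\begin{equation}\label{eq:A}
Ag=\big(G(g\circ Z)\big)\circ\gamma=\mu g'+\nu g'',
\end{equation}
where $\mu=(GZ)\circ\gamma$ and
$\nu=\big(\sum_{i<j}x_ix_j(\partial_{ij}Z)^2\big)\circ\gamma$. Both
coefficients are continuous on $[0,1]$ and smooth on $(0,1)$. Also $\nu>0$ on
$(0,1)$, because $R'\neq0$.

In the coordinate $m$, this generator has drift $\beta=Gm^*$ and variance
$\alpha^2=G\big((m^*)^2\big)-2m^*Gm^*$, evaluated on $\Gamma$. These are the
It\^o coefficients (10)--(11) of \citet{PP18}.\footnote{The middle term in the
last line of their (11) should contain $a_{mm}$ in place of $a_{dd}$.} They
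can be computed without differentiating $m^*$. If $F$ is homogeneous of degree
zero, Euler's identity gives $GF=\sum_ix_i\partial_i^2F$ on $S$. Applying this
to $R$ and $R^2$ yields
\[
\beta R'+\tfrac12\alpha^2R''=GR=\frac{6R}{m},\qquad
\alpha^2(R')^2=2\sum_ix_i(\partial_iR)^2=\frac{8R\kappa}{m^3}.
\]
By \eqref{eq:R}, $\alpha^2=2Rm^3/\kappa$ and $\beta=Rm^3/\kappa^2$. Thus the
diffusion is
\begin{equation}\label{eq:sde}
d\bmm_t=\beta(\bmm_t)\,dt+\alpha(\bmm_t)\,dB_t,\qquad
\beta(m)=\frac{m(a-2m+m^2)}{(a-m)^2},\qquad \alpha^2=2(a-m)\beta,
\end{equation}
where $B$ is a Brownian motion. We stop it at the time $\tau$ when it reaches
$\{0,\bar m\}$. For $q=\frac12$ the coefficients are $\beta=m$ and
$\alpha^2=2m(1-m)$.

The main result is the following. Paths converge in the Skorokhod topology on
$[0,\infty)$.

\begin{prop}\label{prop:main}
Let $q\in(0,1)$, and suppose that $y^N_0\to(d_*,m_0)$ with
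$m_0\in[0,\bar m]$. Let $\bmm$ be the stopped diffusion \eqref{eq:sde} started
at $m_0$. Then $\tau<\infty$ almost surely, and the following hold as
$N\to\infty$.
\begin{enumerate}
\item[(a)] If $\delta\in(0,\frac12)$ and the radii $\varepsilon_N$ satisfy
\begin{equation}\label{eq:radius}
N^{-\delta}\le\varepsilon_N\to0,\qquad
N\varepsilon_N\big(\varepsilon_N-|r^N_0|\big)\to\infty,
\end{equation}
then $P\big(\sup_{t\le\tau_N}|r^N_t|\le\varepsilon_N\big)\to1$.
\item[(b)] $\big(y^N_{\cdot\wedge\tau_N},\tau_N\big)\Rightarrow
\big((d_*,\bmm),\tau\big)$. The paths have the same limit if they are stopped
at any later random time, or are not stopped at all.
\item[(c)] If $q=\frac12$, then (a) and (b) also hold with $\tau_N$ replaced
by $\tau_N'=\inf\{t:m^N_t\in\{0,1\}\}$.
\end{enumerate}
\end{prop}

\paragraph{Comparison with the original statement.}
\citet{PP18} assume $|r_0^N|\le N^{-\delta}$ and stop at $\tau_N'$, which they
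identify with the first extinction. Their convergence assertion is contained
in (b), for every $q$. Their confinement assertion, with radius $N^{-\delta}$,
needs two corrections.

First, some margin is necessary. Suppose $0<m_0<\bar m$ and
$N^{-\delta}-N^{-1}<r^N_0\le N^{-\delta}$. With probability at least $qch$,
the first jump replaces an $H$ by a $C$ and leaves the neighbourhood. So the
assertion fails for such initial states. Part (a) gives the original radius
$N^{-\delta}$ whenever $N^{1-\delta}(N^{-\delta}-|r^N_0|)\to\infty$. It gives
the radius $N^{-\delta}+N^{-1/2}$ for every start with
$|r^N_0|\le N^{-\delta}$.

Second, if $q\ne\frac12$, then $\Gamma$ ends at $\bar m<1$. For $m_0>0$, a
specialist is lost first with probability bounded away from zero
(Corollary~\ref{cor:prob}). The chain then moves on an edge of $S$, and at
time $\tau_N'$ it is at a vertex, at distance bounded below from $\Gamma$.
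Confinement up to $\tau'_N$ is therefore false in this case, and the first
extinction is the appropriate stopping time.

\paragraph{Starting away from the line.}
Suppose instead that $x^N_0$ converges to an interior point $\bar x_0$ of $S$.
Along the flow from $\bar x_0$, the value of $Z$ is constant and $d$ moves
towards $d_*$. The orbit thus stays in a compact subset of the interior, where
$\kappa$ is bounded below, and by \eqref{eq:drift} it converges to
$\Phi(\bar x_0)$. Proposition~\ref{prop:ode}, with $T$ increasing slowly,
gives times $t_N\to0$ such that $P(\tau_N>t_N)\to1$ and
$x^N_{t_N}\to\Phi(\bar x_0)$ in probability. By the Markov property, (b) holds
for the chain observed from time $t_N$, with $m_0=m^*(\bar x_0)$.

\subsection{Probability of first extinction}

\begin{cor}\label{cor:prob}
Under the assumptions of Proposition~\ref{prop:main}, the probability that the
generalist is the first species lost converges to
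\[
\frac{(a-m_0)^2-(a-\bar m)^2}{a^2-(a-\bar m)^2}.
\]
For $q=\frac12$ this equals $(1-m_0)^2$.
\end{cor}

\begin{proof}
At time $\tau_N$, either $m^N=0$ or a specialist is extinct and
$m^N=1-|d^N|$. By (b), the probability in question converges to
$P(\bmm_\tau=0)$. Since $\alpha^2=2(a-m)\beta$, the process $(a-\bmm_t)^2$ is
a bounded martingale, and optional stopping gives the formula.
\end{proof}

\section{Discussion}

The proof rests on three features of the model. The fitness of the generalist
is the mean of the other two fitnesses, which produces $Z$. The restoring
drift and the total jump rate carry the same factor $\kappa$, so confinement
survives where the attraction degenerates. Finally, $Z(1-Z^2)$ is the product
$chm$ times a smooth positive function, which controls the chain down to the
last individual of a species.

The argument needs an explicit conserved quantity, so it does not replace
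Katzenberger's theorem in general. We have shown convergence in law of the
first extinction time. We do not treat its moments, or the final competition
between the two specialists after the generalist is lost.

\section{Appendix: Proofs}

Besides Dynkin's formula, Doob's inequality and Skorokhod's representation
theorem, we use two textbook facts.
\begin{enumerate}
\item[(F1)] Consider uniformly bounded real semimartingales whose drifts and
predictable quadratic variations have uniformly bounded time derivatives, and
whose jump sizes tend uniformly to zero. Such a sequence is tight, and its
limit points are continuous. This follows from Aldous's criterion
\citep[Sections VI.3--VI.4]{JS03}.
\item[(F2)] Let $\mu,\nu$ be smooth on $(0,1)$, with $\nu>0$. A continuous
solution of the martingale problem for $\mu g'+\nu g''$, with given initial
point, is unique in law up to its exit from $(0,1)$. It leaves every compact
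subinterval in finite time almost surely \citep[Sections 5.4--5.5]{KS91}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:ode}}

By \eqref{eq:drift}, the coordinate $d$ of $\bar x$ moves towards $d_*$.
Before $\zeta_N$, both paths therefore lie in the convex set
$\{x\in S:|d|\le\max(\sqrt{1-\epsilon},|d_*|)\}$, on which $b$ is Lipschitz.
The chain $x^N_{t/N}$ has drift $b$, jump rate at most $N$, and jumps of
length $\sqrt2/N$. By Doob's inequality, the supremum of its martingale part
on $[0,T]$ has second moment at most $8T/N$. Gronwall's inequality completes
the proof. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

Fix radii satisfying \eqref{eq:radius}. They always exist, since we may take
$\varepsilon_N=|r^N_0|+N^{-1/4}$. Put
\[
\sigma_N=\inf\{t:|r^N_t|>\varepsilon_N\},\qquad
z^N_t=Z\big(x^N_{t\wedge\sigma_N}\big).
\]
We take $N$ large throughout. Then the states with $|r|\le\varepsilon_N$, and
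all jumps from them, lie in a fixed compact strip
$U=\{x\in S:|r|\le r_1\}\subset S_0$, with $r_1>0$. The letter $K$ denotes
constants depending only on $q$. On $U$, the derivatives of $Z$ and $\log\rho$
are bounded, and by \eqref{eq:f}
\[
\min(q,1-q)\le f_i\le K,\qquad |f_i-1|\le K|r|.
\]
All bounds on $L_N$ below are at states of the chain with
$|r|\le\varepsilon_N$.

\subsubsection*{Step 1. Confinement}

\begin{lemma}\label{lem:tube}
$P(\sigma_N\le N)\to0$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_N$ and let $0<\theta\le N/2$. A jump changes
$r$ by at most $2/N$. By \eqref{eq:drift}, the total jump rate is at most
$KN^2\kappa$. Taylor's formula and \eqref{eq:drift} give a constant
$K_1\ge1$, independent of $\theta$, such that
\[
L_N\cosh(\theta r)\le
\kappa\,\theta\cosh(\theta r)\,\big(K_1\theta-Nr\tanh(\theta r)\big).
\]
Choose $\theta=N\varepsilon/(4K_1)$, so that
$\theta\varepsilon\ge N^{1-2\delta}/(4K_1)\to\infty$. If
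$|r|\ge\varepsilon/2$, then $\tanh(\theta|r|)\ge\frac12$ and the right side is
nonpositive. Otherwise it is at most $N^2e^{\theta\varepsilon/2}$. Dynkin's
formula at $\sigma_N\wedge N$ gives
\[
\tfrac12e^{\theta\varepsilon}P(\sigma_N\le N)
\le e^{\theta|r^N_0|}+N^3e^{\theta\varepsilon/2}.
\]
After division by $e^{\theta\varepsilon}$, both terms tend to zero by
\eqref{eq:radius}.
\end{proof}

\subsubsection*{Step 2. The diffusion limit}

Let $F=g\circ Z$ with $g\in C^\infty(\mathbb R)$. The first order term of
$L_NF$ is $Nb\cdot\nabla F=0$. Taylor's formula therefore reads
\begin{equation}\label{eq:taylor}
L_NF(x)=\sum_{i\ne j}f_ix_ix_j\int_0^1(1-s)\,
\partial_{ij}^2F\Big(x+s\,\frac{e_i-e_j}{N}\Big)\,ds.
\end{equation}
We draw two consequences.

First, $L_NF=GF+O(\varepsilon_N)$. The continuous function $x-\Phi(x)$
vanishes on $\Gamma$, so by compactness
\begin{equation}\label{eq:proj}
\sup_{x\in S,\ |r|\le\varepsilon_N}|x-\gamma(Z(x))|\to0.
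\end{equation}
Hence, by the definition \eqref{eq:A} of $A$,
\begin{equation}\label{eq:gen}
\sup_{|r|\le\varepsilon_N}\big|L_N(g\circ Z)-(Ag)\circ Z\big|\to0.
\end{equation}

Second, take $w(z)=z(1-z^2)$ and
\[
W=w\circ Z=\frac{4chm}{\rho^3}\ge4chm.
\]
If $\{i,j,k\}=\{1,2,3\}$, then $W$ is $x_k$ times a smooth function, and $x_k$
is constant in the direction $e_i-e_j$. Thus $|\partial_{ij}^2W|\le Kx_k$ on
$U$. Every term of \eqref{eq:taylor} for $F=W$, and every term of $GW$, is
then at most $Kchm$ in absolute value. Consequently
\begin{equation}\label{eq:W}
L_NW\le KW,\qquad Aw\le Kw\ \text{ on }[0,1].
\end{equation}

\begin{lemma}\label{lem:limit}
$z^N\Rightarrow z$, where $z$ is the diffusion with generator $A$, started at
$\lim z_0^N$ and stopped on reaching $\{0,1\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:gen}, $L_NZ$ and $L_N(Z^2)$ are bounded uniformly in $N$. The
jumps of $z^N$ are $O(1/N)$. So (F1) shows that $(z^N)$ is tight with
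continuous limit points. For smooth $g$, the process
\[
g(z^N_t)-\int_0^{t\wedge\sigma_N}L_N(g\circ Z)(x^N_s)\,ds
\]
is a martingale, bounded uniformly in $N$ on bounded time intervals. By
\eqref{eq:gen} and Lemma~\ref{lem:tube}, it differs from
$g(z^N_t)-\int_0^tAg(z^N_s)\,ds$ by a term that tends to zero in $L^1$. Every
limit point $z$ therefore solves the martingale problem for $A$.

By \eqref{eq:W}, $e^{-Kt}w(z_t)$ is a nonnegative supermartingale, so it stays
at zero once it gets there. Hence $z$ is constant after reaching $\{0,1\}$.
Up to that time its law is determined by (F2).
\end{proof}

By It\^o's formula and the computation of \eqref{eq:sde}, the $m$-coordinate
of $\gamma(z)$ is $\bmm$, and $\tau$ is the time at which $z$ reaches
$\{0,1\}$.

\subsubsection*{Step 3. Extinction}

It remains to show that the chain loses a species soon after it approaches an
end of $\Gamma$. For $F\ge0$, expanding a square gives the identity
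\begin{equation}\label{eq:sqrt}
2\sqrt F\,L_N\sqrt F=L_NF-
N^2\sum_{i\ne j}\lambda_ix_j\big(\Delta_{ij}\sqrt F\big)^2,
\end{equation}
where $\Delta_{ij}$ is the increment under the jump $(e_i-e_j)/N$. Put
$V=\sqrt W$.

\begin{lemma}\label{lem:ext}
Let $0<s\le1$. From any state $x$ with $|r|\le\varepsilon_N$ and
$V(x)\le s^2$,
\[
P_x(\tau_N\wedge\sigma_N>s)\le Ks.
\]
\end{lemma}

\begin{proof}
We first show that $L_NV\le-\eta$ whenever $0<V\le\eta$, for a small constant
$\eta=\eta(q)>0$. Let $j$ be a rarest species and $i$ a most abundant one.
Then $x_i\ge\frac13$ and $W\ge4x_ix_j^2\ge x_j^2$, so $x_j\le V\le\eta$.
Replacing a $j$ by an $i$ multiplies $W=4chm/\rho^3$ by at most
\[
\Big(1-\frac1{Nx_j}\Big)\Big(1+\frac KN\Big)\le1-\frac1{2Nx_j},
\]
provided $K\eta\le\frac12$. This jump therefore lowers $V$ by at least
$V/(4Nx_j)$. Keeping only this jump in \eqref{eq:sqrt}, and using
\eqref{eq:W}, we obtain
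\[
L_NV\le\frac{KV}2-\frac{\lambda_iV}{32x_j}
\le\frac{K\eta}2-\frac{\min(q,1-q)}{96}\le-\eta
\]
if $\eta$ is small enough.

Let $\zeta$ be the minimum of $\tau_N$, $\sigma_N$ and the first time at which
$V>\eta$. Dynkin's formula gives
\[
E_xV(x^N_{\zeta\wedge s})+\eta\,E_x(\zeta\wedge s)\le s^2.
\]
If $\tau_N\wedge\sigma_N>s$, then $V(x^N_{\zeta\wedge s})>\eta$ or $\zeta>s$.
By Markov's inequality, these events have probabilities at most $s^2/\eta$
and $s/\eta$.
\end{proof}

\subsubsection*{Conclusion}

For a path $\xi$ in $[0,1]$, let $T_s(\xi)=\inf\{t:w(\xi_t)\le s^4\}$. Then
$T_0(z)=\tau$, and by \eqref{eq:Z} we have $T_0(z^N)=\tau_N$ whenever either
of these times is less than $\sigma_N$. Lemmas~\ref{lem:tube} and
\ref{lem:ext}, with the strong Markov property at $T_s(z^N)$, give for
$0<s\le1$
\begin{equation}\label{eq:times}
P\big(T_s(z^N)\le N-1,\ T_0(z^N)>T_s(z^N)+s\big)\le Ks+o(1).
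\end{equation}
This involves only the law of $z^N$, so by Skorokhod's representation we may
suppose that $z^N\to z$ locally uniformly, almost surely. Then
$\liminf T_0(z^N)\ge\tau$. Also $T_s(z^N)\le T_{s/2}(z)$ for large $N$, where
$T_{s/2}(z)$ is at most $\tau$ and is finite by (F2). Hence \eqref{eq:times}
gives
\[
\limsup_NP\big(T_0(z^N)>T_{s/2}(z)+s\big)\le Ks.
\]
By Fatou's lemma, $P(\tau=\infty)\le Ks$. Letting $s\to0$, we conclude that
$\tau<\infty$ almost surely and that $T_0(z^N)\to\tau$ in probability.
Together with Lemma~\ref{lem:tube}, this shows for the original chains that
\[
(z^N,\tau_N)\Rightarrow(z,\tau),\qquad P(\tau_N\le N<\sigma_N)\to1.
\]
The second statement proves (a).

On the event $\{\tau_N\le N<\sigma_N\}$, the process $z^N$ is constant after
$\tau_N$, by \eqref{eq:Z} and because an extinct species never returns. Thus,
for any random time $\tau''\in[\tau_N,\infty]$, \eqref{eq:proj} gives
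\[
\sup_{t\le N}\big|x^N_{t\wedge\tau''}-\gamma(z^N_t)\big|\to0
\quad\text{in probability}.
\]
Since $\gamma$ is continuous, this proves (b).

For (c), let $q=\frac12$. We have $\tau_N'\ge\tau_N$, and it suffices to show
that $\tau'_N-\tau_N\to0$ in probability. The two times agree if $M$ is lost
first. Otherwise, by symmetry, suppose that $H$ is lost first. With
probability tending to one, $c=|r|\le\varepsilon_N$ at that time. At every
state with $h=0$ and $0<c<1$ we have $\lambda_1=c/(1+c)\le c$ and
$\lambda_3=1/(1+c)\ge\frac12$. So $L_Nc\le0$, and $\sqrt c$ drops by at least
$1/(2N\sqrt c)$ at rate at least $N^2c/2$. By \eqref{eq:sqrt},
$L_N\sqrt c\le-\frac1{16}$ at all these states. By Dynkin's formula, the
expected time for $c$ to reach $\{0,1\}$ from $c\le\varepsilon_N$ is at most
$16\sqrt{\varepsilon_N}$, which tends to zero. \qed

\end{document}
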